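# Exponential Mutual Information Decay in Nonlinear Recurrent Networks at All Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent neural network (RNN) with Gaussian output either memorizes its initial condition or generates sequences whose mutual information decays exponentially in temporal distance. We prove such a dichotomy for tanh RNNs of any width and depth, with no condition on the weights. On each minimal invariant set, either two initial states stay a fixed distance apart whatever is sampled, or the mutual information between the whole past and a distant block of outputs decays exponentially. In particular, a stationary network that forgets its initial state, however slowly, cannot have power-law mutual information. We also prove exponential decay on the unique minimal set of every one-layer GRU or LSTM whose gates all receive input. The output may be Gaussian, or drawn from a more general positive density. The proofs use the Ax–Schanuel theorem and o-minimality in place of contraction or controllability assumptions.

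## 1 Introduction

A generative RNN summarizes the history of a sequence in a hidden state, samples the next element from that state, and reads the sample back as input. How far this loop carries dependence is measured by the mutual information $I(\tau)$ between elements $\tau$ steps apart. In many natural sequences $I(\tau)$ follows a power law, whereas finite Markov models give exponential decay [2].

Shen [1] proved that $I(\tau)$ decays exponentially in any linear Elman RNN with Gaussian output that does not memorize its initial condition. The same behavior was observed experimentally in nonlinear RNNs, and their analysis was left open.

Two things make the nonlinear case harder. The recurrence can be multistable or chaotic, so nearby states need not approach each other. Also, the only randomness is the sampled output, whose dimension may be much smaller than that of the state. With tied, sparse or low-rank weights, the state can then be confined to a lower-dimensional set, and mixing criteria based on transition densities do not apply. Such weights have measure zero, but architectures often impose them.

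In this paper we prove the dichotomy for every tanh network, including these degenerate ones. We then treat gated networks, where we assume only that no gate is disconnected from the input. As in [1], we are concerned with the stationary regime and with outputs that have a density.

## 2 Related Work

**Memory of RNNs.** The closest result is the linear theorem of [1]. For nonlinear recurrences, exponential forgetting is known under uniform contraction [3, 4]. Zhao et al. [5] state that RNN processes with bounded continuous activation and output functions are geometrically ergodic for all weights. That statement needs a further hypothesis: the recurrence $h_{t+1}=\tanh(2h_t)$, with zero input weight, has three fixed points and hence several stationary laws. Theorem 2 shows that, on a minimal set, permanent memory of this kind is the only obstruction.

**Controllability and Mixing.** Controllability is a classical route to exponential mixing [6]. Shirikyan [7] proves mixing when one state can be approached from everywhere and the noise can move it over an open set. Albertini and Dai Pra [8] study the latter property, forward accessibility, for RNNs. The row condition in Corollary 4(b) comes from this literature [8, 9], and that special case is close to what these results already give. Our passage from a rank condition to Doeblin's condition follows [6, 7]. The new part is the proof that a suitable rank condition holds automatically, even when the network is not accessible.

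**Independence of Neurons.** Linear independence of tanh neurons is due to Sussmann [10] for one layer, and to Fefferman [11] and Vlačić and Bölcskei [12] for deep networks. We need an algebraic independence across time steps, which we derive from Ax's theorem [13].

To our knowledge, the dichotomy for arbitrary weights has not been proved before.

## 3 Mutual Information

We consider generators of the form
$$
x_t\sim q(\cdot\mid h_t),\qquad h_{t+1}=F(h_t,x_t), \tag{1}
$$
with $x_t\in\mathbb R^d$ and $h_t\in[-1,1]^m$. For an LSTM the state also contains the cell vector, on which $q$ does not depend. Throughout, the density $q(x\mid h)$ is jointly continuous and strictly positive, and
$$
\kappa=\sup_{h,h'}\mathrm{KL}\big(q(\cdot\mid h)\,\|\,q(\cdot\mid h')\big)<\infty .
$$
This holds for $\mathcal N(\mu(h),\sigma^2I_d)$ with any $\sigma>0$ and any continuous readout $\mu$.

The states form a Markov chain with kernel $P$. We write $\|\cdot\|_{\rm TV}$ for total variation distance, normalized to be at most one, and study
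$$
I_k(t,\tau)=I(x_0,\dots,x_t;\ x_{t+\tau},\dots,x_{t+\tau+k-1}),\qquad t\ge0,\quad \tau,k\ge1 .
$$
This dominates the auto-mutual information $I(x_t;x_{t+\tau})$.

**Lemma 1.** *For any initial law and any law $\pi$ on states,*
$$
I_k(t,\tau)\le\kappa k\;\mathbb E\,\|P^{\tau-1}(h_{t+1},\cdot)-\pi\|_{\rm TV}.
$$

*Proof.* Let $Q(h)$ be the law of $k$ outputs generated from $h$, and let $\mu Q=\int Q(h)\,d\mu(h)$. The chain rule gives $\mathrm{KL}(Q(h)\|Q(h'))\le\kappa k$.

If $\|\mu-\pi\|_{\rm TV}=\eta$, we can write $\mu=(1-\eta)\nu+\eta\alpha$ and $\pi=(1-\eta)\nu+\eta\beta$ with probability measures $\nu,\alpha,\beta$. Joint convexity of relative entropy then gives $\mathrm{KL}(\mu Q\|\pi Q)\le\eta\kappa k$.

The past influences the future only through $h_{t+1}$. Hence $I_k(t,\tau)$ is at most the mutual information between $h_{t+1}$ and the block, which is at most $\mathbb E\,\mathrm{KL}(P^{\tau-1}(h_{t+1},\cdot)Q\,\|\,\pi Q)$. ∎

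## 4 Recurrent Neural Networks

Let $\Phi_t(h,\mathbf x)$ be the state obtained from $h$ by reading $\mathbf x=(x_0,\dots,x_{t-1})$. A nonempty closed set $K$ of states is *invariant* if $F(K\times\mathbb R^d)\subseteq K$. It is *minimal* if it has no smaller invariant subset. Minimal sets play the role of attractors, and by Zorn's lemma every compact invariant set contains one.

### 4.1 Tanh RNNs as Markov Chains

The Elman network is
$$
F(h,x)=\tanh(Uh+Wx+b). \tag{2}
$$
We also allow stacks of such layers. The readout in [1] lags by one step. That variant is covered by adding neurons $h'_{t+1}=\tanh h_t$, since our readout may be nonlinear.

**Theorem 2.** *Consider a tanh RNN of any width and depth, with arbitrary weights, and let $K$ be a minimal set. Exactly one of the following holds.*

*(i) **Permanent memory.** There are $h,h'\in K$ and $\varepsilon>0$ such that*
$$
\|\Phi_t(h,\mathbf x)-\Phi_t(h',\mathbf x')\|\ge\varepsilon\quad\text{for all }t,\ \mathbf x,\ \mathbf x'.
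$$

*(ii) **Exponential decay.** There is a unique stationary law $\pi$ on $K$, and there are $C,\xi\in(0,\infty)$ such that*
$$
\sup_{h\in K}\|P^t(h,\cdot)-\pi\|_{\rm TV}\le Ce^{-t/\xi},\qquad I_k(t,\tau)\le Ck\,e^{-\tau/\xi}. \tag{3}
$$
*The second bound holds for all $t,\tau,k$ and every initial law on $K$.*

The nonlinear counterpart of the theorem of [1] follows. Its hypothesis says that the network does not memorize its initial condition, and it involves no rate.

**Corollary 3.** *Let $\pi$ be a stationary law of a tanh RNN. Suppose that $P^t(h,\cdot)\to\pi$ weakly for every $h\in\operatorname{supp}\pi$. Then (3) holds with $K=\operatorname{supp}\pi$.*

For one layer, permanent memory can be ruled out from the input matrix alone.

**Corollary 4.** *In (2), let $U$ and $b$ be arbitrary.*

*(a) If no row of $W$ is zero, there is exactly one minimal set, and (3) holds on it.*

*(b) If the rows are also distinct up to sign, (3) holds with $K$ replaced by $[-1,1]^m$. In particular, it holds when $h_0=0$.*

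We sketch the argument here and give the full proof in Appendix A. A perturbation of a trajectory obeys $\delta h_t=D_t(U\delta h_{t-1}+W\delta x_{t-1})$, where $D_t$ is the diagonal matrix of activation slopes. First we remove the neurons that are constant on $K$ or duplicate other neurons.

Next, suppose the matrices $D_t$ could be chosen independently at different times. A direction excited by past inputs could then be cancelled by future inputs, whichever past had produced it. These directions span the state space, so every small change of the initial state could be cancelled by changing the inputs.

Along a real trajectory the $D_t$ are not independent. However, Ax's theorem shows that they satisfy no polynomial relation beyond those of the independent model. Ranks are determined by polynomial relations, so the cancellation also occurs in the real network. Nearby states therefore have overlapping transition laws, and Doeblin's condition follows.

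### 4.2 Gated RNNs

Let $\varsigma$ be the logistic function. Each gate $\gamma\in\{f,a,o,\rho\}$ has the form $\gamma=\varsigma(U_\gamma h+W_\gamma x+b_\gamma)$. The GRU is
$$
g=\tanh(U_g(\rho\odot h)+W_gx+b_g),\qquad h^+=f\odot h+(1-f)\odot g .
$$
The LSTM has state $(h,c)\in[-1,1]^m\times\mathbb R^m$ and update
$$
g=\tanh(U_gh+W_gx+b_g),\qquad c^+=f\odot c+a\odot g,\qquad h^+=o\odot\tanh c^+ .
$$

**Theorem 5.** *Consider a one-layer GRU in which $W_f,W_g$ have no zero row, or a one-layer LSTM in which $W_f,W_a,W_o,W_g$ have no zero row. All other parameters are arbitrary. There is exactly one minimal set, and it carries a unique stationary law $\pi$. The corresponding stationary process satisfies*
$$
I_k(t,\tau)\le Ck\,e^{-\tau/\xi}
$$
*for some $C,\xi\in(0,\infty)$. Any stationary law with the weak convergence property of Corollary 3 equals $\pi$.*

Here two large inputs of opposite sign erase the state in the limit. An o-minimal dimension count turns this approximate erasure into exact overlap of transition laws. The proof is in Appendix B.

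## 5 Discussion

**Analyticity is not enough.** Consider the analytic recurrence $y_{t+1}=y_t+\tanh(x_t)(1,\sqrt2)$ on the torus $\mathbb R^2/\mathbb Z^2$, with independent standard Gaussian $x_t$. From any starting point, every nonzero Fourier mode of the law of $y_t$ tends to zero. The law therefore converges weakly to the uniform law. Yet it stays on one line, at total variation distance one from its limit. Theorem 2 says that tanh networks never behave in this way.

**Transients can be slow.** Take $h_{t+1}=\tanh h_t$ and $x_t\sim\mathcal N(h_t,1)$, with $h_0=\pm1$ equally likely. Then $h_t^2\sim3/(2t)$, so the signs of $x_0$ and $x_t$ have covariance of order $t^{-1/2}$. Pinsker's inequality gives $I(x_0;x_t)\ge c/t$ for some $c>0$. The only minimal set is $\{0\}$, and (ii) holds there. Thus (3) cannot be extended to all initial states in general.

**Scope.** Alternative (i) concerns the hidden state, and a readout may or may not reveal that memory. We do not treat stationary laws whose support is not minimal, softmax outputs, or stacked gated networks. The proofs give no explicit bound on the correlation length $\xi$.

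## 6 Conclusion

The alternative between memorizing the initial condition and forgetting it exponentially extends from linear RNNs to tanh RNNs, on every minimal set and at every choice of weights. Exponential decay also holds on the minimal set of a GRU or LSTM whose gates all receive input. In these settings, no tuning of the weights produces a network that both forgets its initial state and has power-law mutual information.

## Appendix A. Exponential Mutual Information in Tanh RNNs

We first prove Theorem 2 for one layer, in four steps:

1. Remove redundant neurons.
2. Compute the rank of the linearized network when its slopes are chosen freely.
3. Show that this rank is attained on the minimal set.
4. Derive Doeblin's condition and bound the mutual information.

Deep networks and the corollaries are treated at the end.

### Problem Setup

Under (i), the laws $P^t(h,\cdot)$ and $P^t(h',\cdot)$ are mutually singular for every $t$, so (ii) fails. From now on assume that (i) fails, that is,
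$$
\inf_{t,\mathbf x,\mathbf x'}\|\Phi_t(h,\mathbf x)-\Phi_t(h',\mathbf x')\|=0\qquad\text{for all }h,h'\in K. \tag{4}
$$

Open subsets of $K$ are meant in the relative topology. An open set $O$ is *reachable from $h$ at time $t$* if $\Phi_t(h,\mathbf x)\in O$ for some $\mathbf x$. Since $q>0$, this is equivalent to $P^t(h,O)>0$. The function $h\mapsto P^t(h,O)$ is lower semicontinuous.

The closure of the set of states reachable from a point is invariant. So, by minimality, every nonempty open $O\subseteq K$ is reachable from every point of $K$. The closure of $\Phi_t(K\times\mathbb R^{td})$ is also invariant, so
$$
\Phi_t(K\times\mathbb R^{td})\text{ is dense in }K\text{ for every }t. \tag{5}
$$

**Lemma 6.** *Let $O,O'$ be nonempty open subsets of $K$.*

*(a) Given $g_1,\dots,g_k\in K$, there is a time at which $O$ is reachable from all of them.*

*(b) Given $h\in K$, there is a time at which both $O$ and $O'$ are reachable from $h$.*

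*(c) A real analytic function on $\mathbb R^m$ that vanishes on $O$ vanishes on $K$.*

*Proof.* (a) Let $\Omega\subseteq K^k$ be the closure of the set of tuples $(\Phi_t(g_j,\mathbf x^{(j)}))_{j\le k}$, over all times and all inputs. It is compact, and it is preserved when each entry reads an input of its own.

Suppose $\Omega$ contains a tuple whose first $j$ entries agree. Give these entries identical inputs, and apply (4) to entries $j$ and $j+1$. By compactness, $\Omega$ contains a tuple whose first $j+1$ entries agree. By induction it contains a constant tuple, and then by minimality it meets $O^k$. Since $O^k$ is open, (a) follows.

(b) By compactness there is $T$ such that $O'$ is reachable from each point of $K$ at some time $j\le T$. Apply (a) to the points $\Phi_j(h,\mathbf 0)$, $0\le j\le T$. This gives $t$ such that $O$ is reachable from $h$ at all times $t,\dots,t+T$. From $\Phi_t(h,\mathbf 0)$ the set $O'$ is reachable at some time $j\le T$. The time $t+j$ works.

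(c) Let $G$ vanish on $O$, and suppose that $O'=K\cap\{G\ne0\}$ is nonempty. With $h,t$ as in (b), the analytic function $G\circ\Phi_t(h,\cdot)$ vanishes on a nonempty open set but not identically. This is impossible. ∎

### Removing Redundant Neurons

Discard each neuron that is constant on $K$. From each class of remaining neurons that agree on $K$ up to a fixed sign, keep one representative. Let $R$ be the set of neurons kept. If $R$ is empty, then $K$ is a point and (ii) is immediate.

Otherwise $h=\Lambda h_R+c$ on $K$, for a fixed affine map that sends $[-1,1]^R$ into $[-1,1]^m$. On $K$, the vector $h_R$ follows (2) with parameters $(U\Lambda)_R$, $W_R$ and $(Uc+b)_R$, where the subscript selects rows. Its output density is $q(\cdot\mid\Lambda h_R+c)$. The projection $h\mapsto h_R$ is a homeomorphism on $K$ that conjugates the dynamics, so it preserves minimality and (4). We may therefore assume that
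$$
\text{the coordinates }h_1,\dots,h_m\text{ are nonconstant and distinct up to sign on }K. \tag{6}
$$

From here on, $h_t=\Phi_t(h,\mathbf x)$ has coordinates $h_{t,i}$. We put
$$
z_t=Uh_{t-1}+Wx_{t-1}+b,\qquad D_t=\operatorname{diag}(\operatorname{sech}^2z_t).
$$

Fix a neuron $i$. By (6), there are two nonempty open subsets of $K$ on which the $i$-th coordinate has disjoint ranges. Lemma 6(b) then gives a time $t$ and a point $h\in K$ for which $h_{t,i}$ is a nonconstant function of $\mathbf x$. By (5) and continuity, the same is true at each later time, for some point of $K$. Hence there is $t_0\ge1$ such that
$$
\text{for all }t\ge t_0\text{ and all }i,\text{ some }h\in K\text{ makes }h_{t,i}\text{ nonconstant in }\mathbf x. \tag{7}
$$
In particular, each neuron is the end of a directed path of nonzero weights that starts at an input coordinate.

### Rank with Free Slopes

We use the following classical fact [10].

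**Lemma 7.** *Let $\ell_1,\dots,\ell_k$ be nonconstant affine functions on a real affine space, distinct up to sign. Then $1,\tanh\ell_1,\dots,\tanh\ell_k$ are linearly independent. So are $\operatorname{sech}^2\ell_1,\dots,\operatorname{sech}^2\ell_k$.*

*Proof.* Restrict to a generic line and change signs, so that $\ell_j=\beta_ju+\gamma_j$ with $\beta_j>0$ and distinct pairs $(\beta_j,\gamma_j)$. In a nontrivial relation, take a term with nonzero coefficient and largest $\beta_j$. It has a pole at $u=(\mathrm i\pi/2-\gamma_j)/\beta_j$, where all other terms of the relation are holomorphic. ∎

Define
$$
Z=b+\operatorname{Im}U+\operatorname{Im}W,\qquad \mathcal D=\{\operatorname{diag}(\operatorname{sech}^2z):z\in Z\}.
$$
By (5), $K$ lies in the closure of $\tanh Z$. So, by (6), the coordinate functions on $Z$ are nonconstant and distinct up to sign. Lemma 7 shows that $\mathcal D$ spans the space of all diagonal matrices.

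For an arbitrary sequence $\mathbf D=(D_1,\dots,D_k)\in\mathcal D^k$, put
$$
J(\mathbf D)=D_kU\cdots D_1U,\qquad
C(\mathbf D)=\big[\,D_kU\cdots D_2UD_1W,\ \dots,\ D_kUD_{k-1}W,\ D_kW\,\big].
$$
Along any trajectory starting in $\mathbb R^m$, the slopes lie in $\mathcal D$, and these two matrices are $\partial_h\Phi_k$ and $\partial_{\mathbf x}\Phi_k$. Let $r$ be the largest rank of $C(\mathbf D)$ over all $k$ and all $\mathbf D\in\mathcal D^k$. Suppose it is attained with $k=N$.

**Lemma 8.** *For every $\mathbf D\in\mathcal D^N$, the matrix $[J(\mathbf D),C(\mathbf D)]$ has rank at most $r$.*

*Proof.* First let $C(\mathbf D)$ have rank $r$. Place any sequence $\mathbf D'\in\mathcal D^k$ before $\mathbf D$. Then
$$
C(\mathbf D',\mathbf D)=[\,J(\mathbf D)C(\mathbf D'),\ C(\mathbf D)\,]
$$
has rank at most $r$. Thus $J(\mathbf D)$ maps every column of $C(\mathbf D')$ into $\operatorname{Im}C(\mathbf D)$.

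We claim that these columns, over all $k$ and $\mathbf D'$, span $\mathbb R^m$. By multilinearity, their span contains $D'_kU\cdots D'_2UD'_1We_a$ for arbitrary diagonal matrices $D'_j$. Take a path $a\to i_1\to\dots\to i_k$ of nonzero weights, and set $D'_j=e_{i_j}e_{i_j}^{T}$. The result is a nonzero multiple of $e_{i_k}$. Every neuron ends such a path, which proves the claim.

Hence $\operatorname{Im}J(\mathbf D)\subseteq\operatorname{Im}C(\mathbf D)$, as required. Finally, the minors of $C$ are analytic functions on $Z^N$, so the sequences with $\operatorname{rank}C(\mathbf D)=r$ are dense in $\mathcal D^N$. The bound extends to all $\mathbf D$ by continuity. ∎

### Attaining the Rank on the Minimal Set

We use Ax's theorem in the following form.

> **Theorem (Ax [13]).** Let $y_1,\dots,y_\ell$ be holomorphic functions on a connected open subset of $\mathbb C^p$, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(y_1,\dots,y_\ell,e^{y_1},\dots,e^{y_\ell})$ over $\mathbb C$ is at least $\ell$ plus the generic rank of the Jacobian of $(y_1,\dots,y_\ell)$.

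It applies to real analytic functions on $\mathbb R^p$ by complexifying near a point.

We first choose a good initial state. Let $G(h,\mathbf x)$ be analytic and not identically zero on $K\times\mathbb R^{td}$. By Lemma 6(c), the closed set $\{h\in K:G(h,\cdot)\equiv0\}$ has empty interior in $K$. This applies to $h_{t,i}\pm h_{t,j}$ for $i\ne j$, by (5) and (6). It applies to $h_{t,i}(h,\mathbf x)-h_{t,i}(h,\mathbf 0)$ for $t\ge t_0$, by (7). Baire's theorem gives an initial state $h^\circ\in K$ for which, as functions of $\mathbf x$,

- $h_{t,1},\dots,h_{t,m}$ are distinct up to sign, for each $t\ge1$;
- they are all nonconstant, for each $t\ge t_0$.

Fix $h_0=h^\circ$ and $n=t_0+N$. All functions in the next two lemmas are functions of $\mathbf x\in\mathbb R^{nd}$. Let $\mathcal A$ be the $\mathbb Q$-span of the coordinates of $\mathbf x$ and the functions $z_{t,i}$, $1\le t\le n$, taken modulo constants.

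**Lemma 9.** *If $y_1,\dots,y_\ell\in\mathcal A$ are linearly independent over $\mathbb Q$, then the coordinates of $\mathbf x$ and $e^{y_1},\dots,e^{y_\ell}$ are algebraically independent over $\mathbb C$.*

*Proof.* We may extend the family to a basis of $\mathcal A$. Its Jacobian then has rank $nd$, so Ax's theorem gives $\operatorname{trdeg}\mathbb C(y,e^y)\ge\ell+nd$.

Each $e^{z_{t,i}}$, and hence each $h_{t,i}$, is algebraic over $\mathbb C(e^y)$. Each $y_j$ is an affine combination of the coordinates of $\mathbf x$ and the $h_{t,i}$. Therefore $\operatorname{trdeg}\mathbb C(\mathbf x,e^y)\ge\ell+nd$, which is the number of generators of this field. ∎

**Lemma 10.** *The constant $1$, the coordinates of $\mathbf x$, and all the nonconstant functions $h_{t,i}$, $1\le t\le n$, are linearly independent over $\mathbb R$.*

*Proof.* First consider any subfamily of the nonconstant $h_{t,i}$ whose members are distinct up to sign. Choose a basis $y$ of $\mathcal A$ such that $z_{t,i}=\alpha_{t,i}\cdot y+\gamma_{t,i}$, with integer vectors $\alpha_{t,i}$ and real constants $\gamma_{t,i}$. A linear relation among $1$, $\mathbf x$ and the subfamily is a rational identity in $\mathbf x$ and $e^y$. By Lemma 9, it remains true when $\mathbf x$ and $y$ are treated as free real variables. The coefficients of $\mathbf x$ then vanish, and the other coefficients vanish by Lemma 7.

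It remains to show that all nonconstant $h_{t,i}$ are distinct up to sign. At equal times this holds by the choice of $h^\circ$. Suppose inductively that it holds for all times before $t$, and that $z_{t,i}=\pm z_{s,j}$ with $s<t$. The left side is affine in $(x_{t-1},h_{t-1})$, and the right side is affine in $(x_{s-1},h_{s-1})$. By the first paragraph, these involve disjoint parts of a family that is linearly independent modulo constants. Both sides are therefore constant, which completes the induction. ∎

**Lemma 11.** *There are $h^*\in K$ and $\mathbf x^*\in\mathbb R^{Nd}$ such that $\partial_{\mathbf x}\Phi_N(h^*,\mathbf x^*)$ has rank $r$.*

*Proof.* Restrict the $m$ coordinate functionals to $\operatorname{Im}U+\operatorname{Im}W$. Choose a basis $\lambda_1,\dots,\lambda_\ell$ of their $\mathbb Q$-span, scaled so that each coordinate is an integer combination of the $\lambda_j$. There is then a rational map $\Delta$, without poles on the positive orthant, such that
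$$
\operatorname{diag}(\operatorname{sech}^2z)=\Delta\big(e^{\lambda_1(z-b)},\dots,e^{\lambda_\ell(z-b)}\big)\qquad(z\in Z).
$$

For $t_0<t\le n$, put $y_{t,j}=\lambda_j(z_t-b)\in\mathcal A$. These functions are linearly independent over $\mathbb Q$ modulo constants. Indeed, a relation has the form
$$
\sum_{t=t_0+1}^n\lambda^{(t)}(Uh_{t-1}+Wx_{t-1})=\text{const},\qquad\lambda^{(t)}=\sum_jc_{t,j}\lambda_j,\quad c_{t,j}\in\mathbb Q.
$$
Every $h_{t-1,i}$ in this sum is nonconstant. By Lemma 10, each $\lambda^{(t)}$ vanishes on $\operatorname{Im}U$ and on $\operatorname{Im}W$, so all $c_{t,j}$ are zero. Lemma 9 now shows that the functions $e^{y_{t,j}}$ are algebraically independent.

Choose an $r\times r$ minor of $C$ that is nonzero somewhere on $\mathcal D^N$. Composing it with $\Delta$ in each of its $N$ arguments gives a nonzero rational function. By algebraic independence, this function does not vanish identically when evaluated at the $e^{y_{t,j}}$. Thus $C(D_{t_0+1},\dots,D_n)$ has rank $r$ along some trajectory from $h^\circ$. On that trajectory, take $h^*=h_{t_0}$ and $\mathbf x^*=(x_{t_0},\dots,x_{n-1})$. ∎

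### Mutual Information Computation

The next lemma is a version, on a submanifold, of the usual local density estimate [6, 7]. It holds for all the networks in this paper.

**Lemma 12.** *Let $K'$ be a set of states containing $h^*$, and let $\partial_{\mathbf x}\Phi_N(h^*,\mathbf x^*)$ have rank $r$. Suppose that an embedded $r$-dimensional $C^1$ manifold $M$ contains $\Phi_N(h,\mathbf x)$ for all $(h,\mathbf x)\in K'\times\mathbb R^{Nd}$ near $(h^*,\mathbf x^*)$. Then there are an open neighborhood $O$ of $h^*$ in $K'$, a probability measure $\nu$, and $\delta>0$ such that*
$$
P^N(h,\cdot)\ge\delta\nu\qquad(h\in O). \tag{8}
$$

*Proof.* Let $\psi$ be the orthogonal projection onto the tangent space of $M$ at $\Phi_N(h^*,\mathbf x^*)$, identified with $\mathbb R^r$. Shrink $M$ so that $\psi$ is injective on it. The tangent space equals the image of $\partial_{\mathbf x}\Phi_N(h^*,\mathbf x^*)$. We can therefore split the coordinates as $\mathbf x=(\mathbf x',\mathbf x'')$, with $\mathbf x'\in\mathbb R^r$, so that $\partial_{\mathbf x'}(\psi\circ\Phi_N)$ is invertible at $(h^*,\mathbf x^*)$.

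By the inverse function theorem, the map
$$
(h,\mathbf x',\mathbf x'')\mapsto(h,\psi\Phi_N(h,\mathbf x),\mathbf x'')
$$
is a diffeomorphism, with bounded Jacobian, from a small neighborhood of $(h^*,\mathbf x^*)$ onto a product of balls $B_1\times B_2\times B_3$. For $h\in K'$, the density $\prod_{t<N}q(x_t\mid h_t)$ of $\mathbf x$ is bounded below on that neighborhood. Changing variables gives a constant $c>0$ such that, for $h\in O=B_1\cap K'$,
$$
P^N(h,A)\ge c\,\mathrm{Leb}\{y\in B_2:(\psi|_M)^{-1}(y)\in A\}.
$$
The right side is a nonzero finite measure that does not depend on $h$. ∎

By Lemma 8, the full Jacobian of $\Phi_N$ has rank at most $r$ everywhere on $\mathbb R^m\times\mathbb R^{Nd}$. By Lemma 11, it has rank exactly $r$ near $(h^*,\mathbf x^*)$. The constant rank theorem supplies the manifold $M$ in Lemma 12, with $K'=[-1,1]^m$. So (8) holds on a neighborhood $O$ of $h^*$ in the cube. Since $P^N(h^*,K)=1$, we have $\nu(K)=1$.

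Let
$$
\mathcal S=\{t\ge1:\nu P^t\ge c\nu\text{ for some }c>0\}.
$$
This set is closed under addition. Take $g\in\operatorname{supp}\nu$ and apply Lemma 6(a) to $g$ and $F(g,0)$. It shows that $O$ is reachable from $g$ at two consecutive times $t$ and $t+1$. By lower semicontinuity, $\nu P^t(O)$ and $\nu P^{t+1}(O)$ are positive. By (8), both $t+N$ and $t+N+1$ lie in $\mathcal S$. Hence $\mathcal S$ contains all sufficiently large integers.

The set $O$ is reachable from every $h\in K$. Compactness and lower semicontinuity give finitely many times $t_j$ and a constant $c>0$ such that each $h\in K$ has $P^{t_j}(h,O)\ge c$ for some $j$. Choose $T$ with $T-t_j-N\in\mathcal S$ for all $j$. Then, for some $\eta\in(0,1)$,
$$
P^T(h,\cdot)\ge\eta\nu\qquad(h\in K). \tag{9}
$$

This is Doeblin's condition. It makes $P^T$ a contraction by the factor $1-\eta$ in total variation. Thus there is a unique stationary law $\pi$ on $K$, and
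$$
\|P^t(h,\cdot)-\pi\|_{\rm TV}\le(1-\eta)^{\lfloor t/T\rfloor}\qquad(h\in K).
$$
Lemma 1 gives the second bound in (3). This proves Theorem 2 for one layer.

### Deep Networks

A stack of $L$ layers obeys
$$
h^{(l)}_{t+1}=\tanh\big(U_lh^{(l)}_t+W_lh^{(l-1)}_{t+1}+b_l\big),\qquad h^{(0)}_{t+1}=x_t .
$$
The staggered state $\tilde h_t=(h^{(1)}_t,h^{(2)}_{t-1},\dots,h^{(L)}_{t-L+1})$ follows (2), with a block bidiagonal matrix $U$. Running the upper layers forward recovers the ordinary state as $h_t=G(\tilde h_t)$. The map $G$ is continuous and intertwines the two updates. Conversely, $\tilde h_{t+L-1}=\Psi(h_t,x_t,\dots,x_{t+L-2})$ for a continuous map $\Psi$.

Let $K$ be a minimal set of the stack that satisfies (4). Let $\tilde K$ be the closure of $\Psi(K\times\mathbb R^{(L-1)d})$. It is invariant, and $G(\tilde K)=K$ by (5). It is also minimal and satisfies (4). To see either property, steer the ordinary states as required in $K$, and then apply $L-1$ further inputs, using the same ones for both trajectories in the case of (4).

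The one-layer result, with output density $q(\cdot\mid G(\tilde h))$, gives (ii) on $\tilde K$. Applying $G$ gives (ii) on $K$. ∎

### Proofs of the Corollaries

*Corollary 3.* Let $K=\operatorname{supp}\pi$. It is invariant, because $F$ is continuous and $q$ is positive. If $K'\subseteq K$ is invariant and $h\in K'$, then $P^t(h,K')=1$ for all $t$. Weak convergence gives $\pi(K')=1$, so $K'=K$. Thus $K$ is minimal.

Any open ball meeting $K$ has positive $\pi$-measure, so it is reachable from any two points of $K$ at a common large time. This excludes (i), and Theorem 2 applies. ∎

*Corollary 4.* Choose $v$ such that no coordinate of $Wv$ is zero. As $u\to\infty$, $F(h,uv)$ tends to $s=\operatorname{sign}(Wv)$ for every $h$. Every invariant set therefore contains $s$. So the minimal set $K$ is unique, and (i) fails. This proves (a).

Under the hypothesis of (b), each $z_{1,i}$ and each $z_{1,i}\pm z_{1,j}$, $i\ne j$, depends on $x_0$. Hence (6) holds without removing any neuron, and the set $O$ in (8) is open in the original cube. It is reachable from $s$, hence from all states near $s$, hence from every state. The proof of (9) now applies to the whole cube. ∎

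## Appendix B. Exponential Mutual Information in Gated RNNs

### Problem Setup

Write $p$ for the full state. The update is real analytic for all real $p$ and $x$, and it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$. We use the following facts about definable sets and maps [14, 15].

- A definable set is a finite disjoint union of connected definable analytic manifolds, called cells.
- If $A$ is nonempty, then $\dim(\overline A\setminus A)<\dim A$.
- The image of a cell under a definable $C^1$ map has dimension equal to the maximal rank of the map.
- If a definable subset of $C\times\mathbb R^j$, with $C$ a cell, has a $j$-dimensional fiber over every point of $C$, then it has nonempty interior in $C\times\mathbb R^j$.

The first two facts have a consequence that we use twice.

$(\ast)$ *Let $B\subseteq A$ be definable sets of dimension $r$. Outside a definable subset of $B$ of dimension less than $r$, every point of $B$ has a neighborhood in which $A$ and $B$ coincide and form an $r$-dimensional manifold.*

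Indeed, it suffices to remove from $B$ its lower-dimensional cells, the frontiers of its cells, and the frontier of $A\setminus B$.

### Erasing the State

Choose $v\in\mathbb R^d$ orthogonal to none of the rows named in Theorem 5. Feed $uv$ and then $-uv$, and let $u\to\infty$. The corresponding gates and the candidate $g$ converge to limits that do not depend on the state. Each coordinate of $f$ tends to $0$ in one of the two steps, which erases that coordinate of $h$ in the GRU, or of $c$ in the LSTM. Hence there is a state $s$ such that
$$
\Phi_2(p,(uv,-uv))\to s, \tag{10}
$$
uniformly for $p$ in bounded sets.

Let $K$ be the closure of the set of states reachable from $s$. It is invariant, and by (10) it lies in every invariant set. It is therefore the unique minimal set, and (5) holds for it.

### Dimension of the Minimal Set

Let $r$ be the largest rank of $\partial_{\mathbf x}\Phi_t(s,\mathbf x)$ over all $t\ge1$ and $\mathbf x$, attained at $t=N$. Put $n=N+2$, and define
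$$
B=\Phi_N(s,\mathbb R^{Nd}),\qquad E=\{p:\operatorname{rank}\partial_{\mathbf x}\Phi_n(p,\mathbf x)\le r\text{ for all }\mathbf x\}.
$$
Then $B$ is definable of dimension $r$, and $E$ is closed and definable. By maximality of $r$, the set $E$ contains every state reachable from $s$. So $K\subseteq E$.

Fix $p\in E$, and let $A_p$ be the closure of $\Phi_n(p,\mathbb R^{nd})$. It has dimension at most $r$, and it contains $B$ by (10). By $(\ast)$, there is an open set that meets $B$ and in which $A_p$ equals $B$. This open set meets $\Phi_n(p,\mathbb R^{nd})$. Consequently $\{\mathbf x:\Phi_n(p,\mathbf x)\in B\}$ has nonempty interior.

Now decompose $E$ into cells. For each cell $C$, the definable set
$$
\{(p,\mathbf x)\in C\times\mathbb R^{nd}:\Phi_n(p,\mathbf x)\in B\}
$$
has fibers of full dimension, so it has nonempty interior in $C\times\mathbb R^{nd}$. On this interior, the restriction of $\Phi_n$ to $C\times\mathbb R^{nd}$ has rank at most $\dim B=r$. By analyticity and connectedness, it has rank at most $r$ everywhere.

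It follows that the closure $Y$ of $\Phi_n(E\times\mathbb R^{nd})$ has dimension at most $r$. By (5),
$$
B\subseteq K\subseteq Y .
$$

### Mutual Information Computation

The inputs at which $\partial_{\mathbf x}\Phi_N(s,\cdot)$ has rank $r$ form a nonempty open set, whose image has dimension $r$. By $(\ast)$, we can choose such an input $\mathbf x^*$ so that $Y$ is an $r$-dimensional manifold near $\Phi_N(s,\mathbf x^*)$. Since $\Phi_N(K\times\mathbb R^{Nd})\subseteq Y$, Lemma 12 applies with $K'=K$. It gives (8) on a neighborhood $O$ of $s$ in $K$.

Let $K_0\subseteq K$ be compact. By (10), some nonempty open set of two-step inputs sends all of $K_0$ into $O$. Hence there is $\eta(K_0)>0$ with
$$
P^n(p,\cdot)\ge\eta(K_0)\,\nu\qquad(p\in K_0). \tag{11}
$$
For the GRU, $K$ itself is compact. Then (11) is Doeblin's condition, and Lemma 1 gives the mutual information bound.

For the LSTM, put $V(h,c)=\|c\|_1$. We have $|c_i^+|\le f_i|c_i|+1$. The function $(1-f_i)\,q(x\mid h)$ is bounded below by a positive constant on the compact set $\|x\|\le1$, $h\in[-1,1]^m$. Therefore $\mathbb E[f_i\mid p]\le\lambda$ for a constant $\lambda<1$. This gives
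$$
PV\le\lambda V+m,\qquad P^nV\le\lambda^nV+\frac m{1-\lambda}.
$$

We now use Harris' theorem in the form of [16].

> Let a Markov kernel $Q$ satisfy $QV\le\gamma V+L$, with $V\ge0$ and $\gamma<1$. Suppose that $Q(p,\cdot)\ge\eta\nu$ on $\{V\le R\}$, for some $\eta>0$, some probability measure $\nu$ and some $R>2L/(1-\gamma)$. Then $Q$ has a unique stationary law $\pi$, the integral $\int V\,d\pi$ is finite, and $\|Q^t(p,\cdot)-\pi\|_{\rm TV}\le C(1+V(p))\theta^t$ for some $C<\infty$ and $\theta<1$.

The sublevel sets of $V$ in $K$ are compact, so (11) verifies the hypotheses for $Q=P^n$ on $K$. The law $\pi P$ is also stationary for $P^n$, so $\pi P=\pi$. The total variation distance to $\pi$ is nonincreasing in time. Integrating against $\pi$ therefore shows that
$$
\int\|P^t(p,\cdot)-\pi\|_{\rm TV}\,d\pi(p)
$$
decays exponentially in $t$. Lemma 1 gives the mutual information bound.

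Finally, a stationary law with the weak convergence property has minimal support, by the proof of Corollary 3. Its support is therefore $K$, and the law equals $\pi$. This proves Theorem 5. ∎
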